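# MATCHING LAWS FOR ADAPTIVE REUSE OF EVALUATION CACHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A library of models has been scored on $h$ shared examples. A graph of pairwise comparisons must now reach the worst-case precision of $h+L$ examples, under a hard cap on fresh work. For plans that ignore the cached values, the cost is known to be governed by vertex covers. We ask what changes when the planner reads the cache, and show that matchings replace covers. At unit prices, with the minimum number of fresh examples, the optimal work is exactly $L$ times the matching number. This holds on every graph when $L<h/2$, where planning from one cached row suffices, and it extends to $L\approx0.618h$. With arbitrary prices, optimal work is asymptotically $L$ times a maximum-weight matching in which each edge pays for its cheaper endpoint. This law holds for all priced graphs if and only if $\lim L/h\le\sqrt5-2$. Between that threshold and $L/h=1$ we determine the exact worst-case constant, which is independent of library size. In particular, $M$ comparisons against an expensive reference can be refined with $O(h)$ work, although every score-independent plan needs $\Theta(Mh)$.

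## 1 INTRODUCTION

A stored evaluation table has two uses. Its rows are samples for estimating model differences. They also record how the models co-vary, which can inform the choice of models to run again. The second use clearly helps on favorable populations. It is less clear that it can reduce a budget that must suffice on every run and for every score distribution.

Anonymous (2027), which we call the *source paper*, introduced this worst-case refinement problem. It analyzes adaptive policies on the unit-price reference star and at high precision on general graphs. In both settings, plans that never read a score match its adaptive lower bounds. For moderate refinements on general graphs, it proves vertex-cover laws for those score-independent plans only.

The cover lower bounds use a different hard population for each edge, in which the two endpoints always disagree. These populations need not be compatible, since three binary scores cannot disagree pairwise. Even compatible populations have a weakness: two candidates that always disagree with one reference are copies of each other, so running one measures both. This suggests a question.

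> *Does reading the cache lower the worst-case reserve, and if so, which property of the comparison graph sets the new cost?*

### 1.1 Overview of Our Results

**An exact matching law.** The comparisons that disagree on one binary row form a bipartite graph. We re-evaluate a cheapest vertex cover of that graph. Some comparisons may then receive no fresh data, yet every comparison meets the exact finite-sample minimax risk. The policy is optimal at the minimum request count, and at unit prices its work is $L\nu(H)$, where $\nu$ is the matching number (Theorem 1).

**Prices and a sharp threshold.** Let $\nu_c(H)$ be the maximum weight of a matching when edge $ij$ has weight $\min(c_i,c_j)$. If $L/h\to\ell<1$, the optimal work divided by $h\nu_c(H)$ lies asymptotically in $[\ell,\Lambda(\ell)]$ for an explicit algebraic function $\Lambda$. Both ends are attained, and they coincide exactly when $\ell\le\sqrt5-2$ (Theorem 2).

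**An expensive reference.** The extremal instance is a star whose reference costs as much as its $M$ candidates together. Its work per cached row is bounded in $M$ for $\ell<1$, equals $\sqrt M+O(1)$ at $\ell=1$, and is linear for $\ell>1$ (Theorem 3). In the first regime the reference need never be run again.

**Related work.** Appendix B discusses earlier work and credits the ingredients that we reuse.

## 2 PRELIMINARIES

We use the experiment of the source paper. Let $H=([K],F)$ be a simple graph with at least one edge, maximum degree $\Delta$, and prices $c_i>0$. Rows $Y_1,Y_2,\dots$ are i.i.d. from an unknown law $P$ on $[0,1]^K$ with mean $\mu$. The first $h$ rows are cached in full. Edge $e=(i,j)$ asks for $\theta_e=\mu_i-\mu_j$.

A *request* reveals a nonempty coordinate set $S$ on a fresh row, at work $c(S)=\sum_{i\in S}c_i$. An adaptive policy chooses its requests and its stopping time from past observations and an independent seed. A *precommitted* policy uses the seed alone. For an integer $L\ge1$, a policy and estimator are *feasible* if

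$$\sup_P\max_{e\in F}\mathbb E(\widehat\theta_e-\theta_e)^2\le m(N),\qquad N=h+L,\qquad m(n)=(\sqrt n+1)^{-2}.\tag{1}$$

The expectation covers the cache, the fresh rows, and the seed. The target $m(N)$ is the minimax risk of $N$ complete rows, so at least $L$ requests are necessary (source paper, Theorem 9).

Let $W_R$ be the least cap on total work, holding on every run, among feasible adaptive policies with at most $R$ requests. Put $W_\infty=\inf_RW_R$. A superscript "pre" restricts these quantities to precommitted policies.

Write $\tau_c$ and $\tau_{f,c}$ for the minimum integral and fractional vertex-cover costs, and drop $c$ at unit prices. For $L\le h$, Theorem 11 of the source paper gives

$$W_L^{\rm pre}=L\tau_c(H),\qquad W_\infty^{\rm pre}\ge L\tau_{f,c}(H),\tag{2}$$

with equality in the second relation if $L$ is even or $H$ is bipartite.

For a binary vector $y$, let $H_y$ retain the edges $ij$ with $y_i\ne y_j$. Define

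$$\tau_c^{\rm cut}(H)=\max_y\tau_c(H_y),\qquad \nu_c(H)=\max_{\mathcal M\text{ matching}}\ \sum_{ij\in\mathcal M}\min(c_i,c_j).$$

Each $H_y$ is bipartite, and each matching lies in some $H_y$. König's theorem therefore gives $\tau^{\rm cut}(H)=\nu(H)$ at unit prices.

**Proposition 1.** *For all $H,c,h,L$, we have $W_\infty\ge(L-1)\nu_c(H)$.*

All our constructions first round the observed scores. Using independent randomness for each entry, replace $Y_{t,i}$ by $Z_{t,i}=+1$ with probability $Y_{t,i}$ and by $-1$ otherwise. The rounded rows are i.i.d., and

$$D_e=(Z_i-Z_j)/2\in\{-1,0,1\}$$

has mean $\theta_e$. We regard $Z_i$ and $D_e$ as functions of a generic rounded row.

## 3 THE MATCHING LAW AT THE MINIMUM REQUEST COUNT

We first allow exactly $L$ requests, so that no fresh example can be spent on exploration.

**Theorem 1.** *For all $H,c,h,L$, we have $W_L\ge L\tau_c^{\rm cut}(H)$. Equality holds whenever*

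$$2L<h\qquad\text{or}\qquad L(h+L)\le h\big(h-\lceil\sqrt h\rceil\big).\tag{3}$$

*In particular, under (3) and at unit prices,*

$$(L-1)\nu(H)\le W_\infty\le W_L=L\nu(H).\tag{4}$$

Put $\varphi=(\sqrt5-1)/2$. The second condition in (3) allows $L$ up to $\varphi h-O(\sqrt h)$. Neither condition involves the size of the graph.

When $2L<h$, the optimal policy has three steps.

1. Round the first cached row to obtain $Z_1$.
2. Compute a cheapest vertex cover of the bipartite graph $H_{Z_1}$.
3. Request that cover on each of $L$ fresh rows.

The larger range divides the requests among the covers of $\lceil\sqrt h\rceil$ cached rows. Each cover is found by a minimum-cut computation. By (2), optimal precommitted planning with $L$ requests is the NP-hard vertex-cover problem, so reading the cache also makes planning tractable.

The policy works because an edge belongs to $H_{Z_1}$ with probability $\mathbb ED_e^2$. This is also the second moment that controls its estimation error. An edge is thus likely to be skipped only when the cache already estimates it well. Appendix C shows that this compensation holds at finite $h$ with no loss in (1).

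## 4 PRICES AND THE PROXY TRANSITION

Theorem 1 estimates each contrast from its own endpoints. With unequal prices, it can be much cheaper to observe a third model that resembles one of them.

### 4.1 The sharp range of the weighted law

Note that $\varphi^3=\sqrt5-2$. Set $\Lambda(\ell)=\ell$ for $0<\ell\le\varphi^3$. For $\varphi^3<\ell<1$, set

$$\Lambda(\ell)=\frac{(1-s)^3(1+s)^2}{s},\quad\text{where } s\in(0,\varphi)\text{ solves }\ \frac4{1+\ell}=1+\frac{1+2s}{(1-s)(1+s)^2}.\tag{5}$$

The solution is unique and $\Lambda(\ell)>\ell$ on this interval. As $\ell\uparrow1$, we have $\Lambda(\ell)\sim(1-\ell)^{-1}$.

**Theorem 2.** *Let $h\to\infty$ and $L/h\to\ell\in(0,1)$. For every sequence of priced graphs with $\log(\Delta+1)=o(h)$,*

$$\ell\le\liminf\frac{W_\infty}{h\nu_c(H)}\le\limsup\frac{W_\infty}{h\nu_c(H)}\le\Lambda(\ell).\tag{6}$$

*Each of the two bounds is attained by some such sequence. The law*

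$$W_\infty=(1+o(1))\,L\,\nu_c(H)\tag{7}$$

*holds for every fixed priced graph if and only if $\ell\le\sqrt5-2$.*

The construction has a geometric step and a combinatorial step. On a small pilot taken from the cache, each model's negated and rescaled score column is projected onto the convex hull of its cheaper neighbors' columns. The projection weights say which neighbors to run. This single mixture serves as a control variate for all comparisons between the model and those neighbors.

Models are then processed from most to least expensive. Each starts with a quota of $T$ observations. It subtracts the evaluations of itself that earlier models have already ordered, and draws the remainder from its mixture. Orders for the same model are combined by taking their maximum. The resulting evaluations decompose into $T$ matchings, so their cost is at most $T\nu_c(H)$ on every run. Appendix D gives a finite-sample risk bound for this policy.

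Some growth condition on $\Delta$ is necessary: Appendix E.3 shows that (7) fails for a star with $5^h$ candidates.

### 4.2 A reference that is expensive to run

The *priced star* has $M$ candidates of price one and a reference of price $M$. It satisfies $\nu_c=1$ and $\tau_c^{\rm cut}=\tau_{f,c}=\tau_c=M$. Let $w_M^-(\ell)$ and $w_M^+(\ell)$ be the lower and upper limits of $W_\infty/h$ as $h\to\infty$ with $L/h\to\ell$.

**Theorem 3.** *As $M\to\infty$,*

$$w_M^\pm(\ell)=\begin{cases}\Lambda(\ell)+o(1),&0<\ell<1,\\ \sqrt M+O(1),&\ell=1,\\ \Theta_\ell(M),&\ell>1.\end{cases}\tag{8}$$

*At $\ell=1$, every fixed priced graph satisfies $\limsup W_\infty/(h\nu_c(H))\le\sqrt\Delta+170$.*

By (2), precommitted work on this star is $LM$ for $L\le h$. Adaptivity therefore saves a factor $\Theta_\ell(M)$ for $\ell<1$, and a factor asymptotic to $\sqrt M$ at $\ell=1$. The transition occurs at MSE about $1/(2h)$, whereas the unit-price transition of the source paper occurs near $1/(4h)$.

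The optimal work is also very sensitive to the request cap. With exactly $L$ requests, Theorem 1 forces work $LM$. For $\ell\le\sqrt5-2$, allowing $o(L)$ additional requests lowers it to $(1+o(1))L$.

The hard populations for (8) make each candidate an independently corrupted copy of the complemented reference. Little corruption gives high-variance contrasts but accurate proxies. Heavy corruption gives poor proxies but easier contrasts. Up to $\ell=\sqrt5-2$, zero corruption is least favorable. Beyond it, the least favorable correlation is $s/(1-s^2)$, with $s$ as in (5).

## 5 FINITE COMPARISONS

Table 1 applies Theorem 1 to complete graphs whose precommitted optima are established in the source paper (Appendices H, J and P). In each row, the adaptive policy uses the fewest possible requests and less work than any precommitted plan with any number of requests.

**Table 1: Optimal hard work at unit prices.**

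| Graph | $h$ | $L$ | $W_L^{\rm pre}$ | $W_\infty^{\rm pre}$ | $W_L$ |
|---|---|---|---|---|---|
| $K_3$ | 192 | 32 | 64 | 48 | **32** |
| $K_5$ | 3 | 1 | 4 | 3 | **2** |
| $K_6$ | 192 | 33 | 165 | 100 | **99** |
| $K_{2048}$ | 3 | 1 | 2047 | 1111 | **1024** |

On $K_6$, precommitted work 100 requires 96 requests, while adaptive work 99 uses 33.

For the priced star, $s=1/2$ in (5) gives $\Lambda(11/25)=9/16$. Thus $(9/16+o(1))h$ candidate evaluations in total raise the effective sample size of all $M$ comparisons by 44%. Precommitted plans need $(0.44+o(1))Mh$ work.

## 6 CONCLUSION

For moderate refinements, reading the cache replaces vertex covers by matchings, even under worst-case accuracy and a hard budget. The saving has two sources: disagreements on any one example are bipartite, and strong disagreement with a common model makes its neighbors useful proxies for each other.

For general prices, the range of the matching law is determined exactly. For unit prices we prove the law for all $\ell<\varphi$, and we leave $\varphi\le\ell\le1$ open.

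## AI USE AND REPRODUCIBILITY STATEMENT

An AI system derived and wrote this paper. No simulations were run. All numerical values follow from the stated theorems or from the cited results of the source paper.

# Appendix

## A ROADMAP AND CLASSICAL FACTS

Appendix C proves Proposition 1 and Theorem 1. Appendix D proves the upper bounds in Theorems 2 and 3, and Appendix E proves their sharpness.

We use two theorems of König (Lovász & Plummer, 1986). In a bipartite graph, the vertex-cover and matching numbers agree. The edges of a bipartite multigraph of maximum degree at most $T$ can be partitioned into $T$ matchings.

We also use the following fact (Hodges & Lehmann, 1950). Given $n$ Bernoulli$(p)$ observations $B_t$ and the prior $\mathrm{Beta}(\sqrt n/2,\sqrt n/2)$, the posterior mean of $2p-1$ is $(2\sum_tB_t-n)/(n+\sqrt n)$. Its risk is $m(n)$ for every $p$.

## B RELATED WORK

**Finite evaluation caches.** The closest work is Anonymous (2027). We take from it the model, the complementary Bernoulli pair, the posterior Cauchy–Schwarz step in C.1, and the adaptive use of the van Trees inequality. Our estimator in C.3 reduces to its balanced weights on a covered edge when one planning row is used. Its Appendix L also reads the cache, to lower expected spending on low-variance populations. That construction does not lower the hard reserve, which is the quantity reduced here.

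**Proxies and covariance-informed allocation.** Correcting a cached mean with fresh proxy observations is the control-variate principle behind PPI++ (Angelopoulos et al., 2023). Schaden & Ullmann (2020) and Croci et al. (2023) optimize grouped allocations for a given covariance. MultiPPI (Cowen-Breen et al., 2026) proves minimax optimality among fixed allocations for one linear functional with known covariance, and it analyzes estimated covariances. Given the pilot and the random draws, our estimator in Appendix D belongs to this linear family. What we add is the value of the worst case over all bounded laws, for a whole graph of targets and against fully adaptive policies.

**Structure in score tables.** CollabEval (Fisch et al., 2026) and Helm et al. (2026) exploit cross-model structure in stored evaluations, with gains that depend on the population. Sawade et al. (2012) compare models efficiently by selecting which examples to label. In our experiment examples are i.i.d., and the policy selects models.

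**Techniques.** Approximating one unit by a convex combination of others is the idea of synthetic control (Abadie et al., 2010). Sampling from such a combination is Maurey's empirical method (Pisier, 1981). Inequality (16) is an instance of $\chi^2$-information subadditivity (Abbe & Boix-Adserà, 2020), and the gamma-function bound in C.1 is due to Watson (1959). We include short proofs of both.

## C PROOFS OF THE FINITE MATCHING LAWS

### C.1 Proof of Proposition 1

Fix a matching $\mathcal M$ attaining $\nu_c(H)$, and put $t=\sqrt N$. For each $e=ij\in\mathcal M$, independently draw $p_e\sim\mathrm{Beta}(t/2,t/2)$. Let $(Y_i,Y_j)=(B_e,1-B_e)$, where the $B_e\sim\mathrm{Bernoulli}(p_e)$ are conditionally independent. Set the unmatched coordinates to zero.

Let $x_e$ count the requests that meet $e$. On every run, work is at least $\sum_{ij\in\mathcal M}\min(c_i,c_j)x_{ij}$. It suffices to show $\mathbb Ex_e\ge L-1$ under this prior.

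The policy's decisions contribute no parameter-dependent factor to the likelihood. The posterior of $p_e$ is therefore a beta law of total mass $h+t+x_e$. Its variance $V_e$ satisfies

$$(h+t+x_e)V_e=\mathbb E[p_e(1-p_e)\mid\text{transcript}].$$

Put $\kappa=\mathbb E\sqrt{p_e(1-p_e)}$. Conditional Jensen and Cauchy–Schwarz give $\kappa^2\le(h+t+\mathbb Ex_e)\mathbb EV_e$. Feasibility gives $4\mathbb EV_e\le(t+1)^{-2}$. Hence

$$\mathbb Ex_e\ge4\kappa^2(t+1)^2-h-t.\tag{9}$$

The beta integral gives $\kappa=f(t/2)/t$, where $f(u)=\Gamma(u+\frac12)^2/\Gamma(u)^2$. For $u>1/4$, replacing $u$ by $u+1$ multiplies $f(u)/(u-\frac14)$ by

$$\frac{(u+\frac12)^2(u-\frac14)}{u^2(u+\frac34)}=1-\frac1{16u^2(u+\frac34)}<1.$$

Since $f(u)/(u-\frac14)\to1$ as $u\to\infty$, it follows that $f(u)\ge u-\frac14$. Thus $2\kappa\ge1-1/(2t)$, and

$$4\kappa^2(t+1)^2\ge\Big(t+\frac12-\frac1{2t}\Big)^2=t^2+t-1+\Big(\frac12-\frac1{2t}\Big)^2.$$

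Substituting in (9) gives $\mathbb Ex_e\ge L-1$. ∎

### C.2 The lower bound in Theorem 1

Take a feasible policy with at most $L$ requests, and fix $y\in\{0,1\}^K$. For an edge $e=ij$ of $H_y$, consider the populations

$$(Y_i,Y_j)=(B,1-B),\qquad B\sim\mathrm{Bernoulli}(p),\qquad Y_k=y_k\quad(k\ne i,j),$$

with prior $p\sim\mathrm{Beta}(\sqrt N/2,\sqrt N/2)$.

Let $\widetilde\theta_e$ be the posterior mean given all $N$ rows. The policy's estimate is a function of these rows and its seed, so

$$\mathbb E(\widehat\theta_e-\theta_e)^2=m(N)+\mathbb E(\widehat\theta_e-\widetilde\theta_e)^2.$$

Feasibility forces $\widehat\theta_e=\widetilde\theta_e$ almost surely. Each of the $2^N$ possible tables has positive probability, so for almost every seed equality holds on all of them. Fix one seed with this property for every edge of $H_y$.

Run the policy on the table whose rows all equal $y$. This table belongs to the family of each edge of $H_y$. Suppose that request $t\le L$ is not made, or that it misses such an edge $e$. Flipping both endpoints of $e$ in row $h+t$ leaves the transcript unchanged but changes $\widetilde\theta_e$, a contradiction.

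This run therefore makes $L$ requests, each covering $H_y$. Its work is at least $L\tau_c(H_y)$. Maximize over $y$. ∎

### C.3 The upper bound in Theorem 1

**Dividing the requests.** We need $1\le n<h$ and nonnegative integers $L_1,\dots,L_n$ with sum $L$ such that

$$L^2+\sigma\le k(h-L),\qquad k=h-n,\qquad\sigma=\sum_sL_s^2.\tag{10}$$

If $2L<h$, take $n=1$. Then $2L^2\le(h-1)L\le(h-1)(h-L)$.

Under the second condition in (3), take $n=\lceil\sqrt h\rceil$ and split $L$ as evenly as possible. Since $L<h\le n^2$, we have $L_s\le n$ and $\sigma\le Ln$. The inequality $L^2+Ln\le(h-n)(h-L)$ is a rearrangement of that condition.

For each $s\le n$, request a cheapest cover of $H_{Z_s}$ on a block of $L_s$ fresh rows, omitting empty covers. This uses at most $L$ requests and work at most $L\tau_c^{\rm cut}(H)$.

**The estimator.** Fix $e=(i,j)$. Write $D=D_e$, $\theta=\theta_e$, $v=\mathbb ED^2$, and $\delta=1-v=\Pr(D=0)$.

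If $D(Z_s)\ne0$, the $s$th cover contains an endpoint of $e$. In that case define the function $X_s(z)=z_i$ if the cover contains $i$, and $X_s(z)=-z_j$ otherwise. This function has absolute value one, and it equals $D$ wherever $D\ne0$. If $D(Z_s)=0$, set $X_s\equiv0$. Define

$$G=D+\frac1k\sum_sL_s(D-X_s),$$

$$U=\sum_{s\le n}D(Z_s)+\sum_{n<t\le h}G(Z_t)+\sum_{s\le n}\ \sum_{t\in\text{block }s}X_s(Z_t).$$

Condition on $Z_1,\dots,Z_n$. The last $k+L$ summands of $U$ are then independent, and their means add to $(k+L)\theta$. Hence $\mathbb EU=N\theta$. By Cauchy–Schwarz, their squared means add to at least $(k+L)\theta^2$.

**Its variance.** Let $Q=\sum_sL_s\mathbf 1\{D(Z_s)=0\}$. The conditional second moments of the fresh summands add to $L-Q$. Where $D\ne0$ we have $|G|=1+Q/k$, and where $D=0$ we have $|G|\le(L-Q)/k$. The law of total variance gives

$$\operatorname{Var}U+N\theta^2\le nv+\mathbb E\Big[L-Q+\frac{v(k+Q)^2+\delta(L-Q)^2}{k}\Big].$$

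The first $n$ rows are independent, so

$$\mathbb EQ=L\delta,\qquad\mathbb EQ^2=L^2\delta^2+\sigma v\delta,\qquad\mathbb E(L-Q)^2=L^2v^2+\sigma v\delta.$$

Substituting these moments and applying (10),

$$\operatorname{Var}U+N\theta^2\le vN+v\delta\Big(2L+\frac{L^2+\sigma}k\Big)\le vN(1+\delta)=N(1-\delta^2)\le N.$$

The estimator $\widehat\theta_e=U/(N+\sqrt N)$ therefore has risk at most

$$\frac{N(1-\theta^2)+N\theta^2}{(N+\sqrt N)^2}=m(N).$$

Together with C.2 and Proposition 1, this proves Theorem 1. ∎

## D THE PROXY CONSTRUCTION

### D.1 From stars to arbitrary graphs

Call a pair of positive numbers $(\lambda,\rho)$ *certified for degree $\Delta$* if both of the following hold.

(a) Some $\beta\in[0,1/2]$ satisfies $(1-\beta)^2+\beta^2/\lambda\le\rho$.

(b) For all Euclidean unit vectors $b,u_1,\dots,u_M$ with $1\le M\le\Delta$, there are a probability vector $p$ and numbers $a_{ik}\ge0$ such that, for every $i$, $\sum_kp_ka_{ik}\le1$ and

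$$\Big\|\frac{u_i+b}2-\sum_kp_ka_{ik}u_k\Big\|^2+\frac1\lambda\sum_kp_ka_{ik}^2\le\rho.\tag{11}$$

**Proposition 2.** *Let $(\lambda,\rho)$ be certified for degree $\Delta$, let $1\le n<h$, and put $T=\lceil\lambda h\rceil$. Every priced graph of maximum degree at most $\Delta$ admits a policy with hard work at most $T\nu_c(H)$ and uniform edge risk at most*

$$\frac{\rho(1+1/h)+8\sqrt{\log(\Delta+1)/n}}{h-n}.\tag{12}$$

*Proof.* **Policy.** Label the vertices so that $c_1\ge\dots\ge c_K$. Restricted to the first $n$ cached rows and divided by $\sqrt n$, each rounded score column is a unit vector. For each $j$ that has a neighbor $k>j$, apply (b) to the negated column of $j$ and the columns of those neighbors. Call the result $p^{(j)},a^{(j)}$.

Process $j=1,\dots,K$ in order. Set $x_j=\max_{j'<j}N_{j'j}$, where undefined counts and empty maxima are zero. If $j$ has later neighbors, draw $T-x_j$ of them independently from $p^{(j)}$, and let $N_{jk}$ count the draws of $k$. By induction, $x_j\le T$. Finally, evaluate each model $k$ on $x_k$ fresh rows that no other model uses.

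**Work.** For each $k$ with $x_k>0$, choose a parent $j<k$ with $N_{jk}=x_k$. The parent edges form a forest in $H$, because the largest vertex of a cycle would have two parents.

Give the parent edge of $k$ multiplicity $x_k$. In the resulting bipartite multigraph, vertex $j$ has degree at most $x_j+\sum_kN_{jk}\le T$. Its edges thus split into $T$ matchings. The parent edge of $k$ has weight $\min(c_j,c_k)=c_k$, so $\sum_kc_kx_k\le T\nu_c(H)$.

**Estimator.** Fix an edge $ij$ with $i>j$, and put $D=(Z_i-Z_j)/2$. Drop the superscript $(j)$. List $T$ functions $f_1,\dots,f_T$ as follows: take $x_j$ copies of $-\beta Z_j$, and one copy of $a_{ik}Z_k$ for each draw of $k$ made by $j$. Because $x_k\ge N_{jk}$, each function can be assigned its own fresh row on which it is observed.

Put $\bar f=T^{-1}\sum_tf_t$. Estimate $\mathbb ED$ by the average of $D-\bar f$ over the last $h-n$ cached rows, plus the average of the $T$ assigned fresh values. Given the pilot and all draws, this estimator is unbiased. With norms in $L^2$ of the rounded population, its conditional variance is at most

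$$\frac{\|D-\bar f\|^2}{h-n}+\frac{\sum_t\|f_t\|^2}{T^2}\le\frac1{h-n}\Big[\|D-\bar f\|^2+\frac1{\lambda T}\sum_t\|f_t\|^2\Big].\tag{13}$$

**Risk.** Now condition only on the pilot and $x_j$. The draws made by $j$ are still i.i.d. Put

$$\alpha=x_j/T,\qquad w=\sum_kp_ka_{ik}Z_k,\qquad A=\sum_kp_ka_{ik}^2\le\lambda\rho.$$

The random function $\bar f$ has mean $-\alpha\beta Z_j+(1-\alpha)w$. Its expected squared distance from that mean is at most $A/T\le\rho/h$. Also $\|D+\beta Z_j\|\le1-\beta$ by the triangle inequality. By convexity, the expectation of the bracket in (13) is at most

$$\alpha\Big[(1-\beta)^2+\frac{\beta^2}\lambda\Big]+(1-\alpha)\Big[\|D-w\|^2+\frac A\lambda\Big]+\frac\rho h.$$

Let $\eta$ be the largest error of the pilot's estimates of $\mathbb EZ_kZ_{k'}$, over pairs among $j$ and its neighbors. The coefficients of $D-w$ have absolute sum at most 2, so its population and pilot squared norms differ by at most $4\eta$. By (a) and (11), the last display is at most $\rho+4\eta+\rho/h$.

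There are at most $\binom{\Delta+1}2$ pairs. By Hoeffding's lemma, each error is sub-Gaussian with variance proxy $1/n$. Hence

$$\mathbb E\eta\le\sqrt{2\log(\Delta(\Delta+1))/n}\le2\sqrt{\log(\Delta+1)/n},$$

which proves (12). ∎

### D.2 A certificate independent of the degree

For $s\in[0,1]$, put $\beta=(1-s)/2$ and

$$E(s)=\max_{|r|\le1}\Big[\frac12+\frac{sr}2-\frac{(1-s^2)r^2}4\Big]=\begin{cases}\dfrac14+\dfrac1{4(1-s^2)},&s\le\varphi,\\[2mm](1-\beta)^2,&s\ge\varphi.\end{cases}\tag{14}$$

The maximizer is $r=s/(1-s^2)$ in the first case and $r=1$ in the second. Evaluating at $r=1$ shows that $E(s)\ge(1-\beta)^2$, strictly if $s<\varphi$.

**Lemma 1.** *For every $s\in[0,1)$ and $\lambda>0$, the pair $(\lambda,E(s)+\beta^2/\lambda)$ is certified for every degree.*

*Proof.* Condition (a) was just verified. For (b), let $w=\sum_kp_ku_k$ be the projection of $b/(2\beta)$ onto the convex hull of the $u_k$, and set all $a_{ik}=\beta$. The projection inequality reads $\langle u_i-w,\ b/2-\beta w\rangle\le0$. Therefore

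$$\begin{aligned}\Big\|\frac{u_i+b}2-\beta w\Big\|^2&=\frac12+\Big\langle u_i,\frac b2-\beta w\Big\rangle-\beta\langle b,w\rangle+\beta^2\|w\|^2\\&\le\frac12+\frac s2\langle b,w\rangle-\frac{1-s^2}4\|w\|^2\le E(s).\end{aligned}$$

The last step uses $|\langle b,w\rangle|\le\|w\|\le1$. ∎

**Properties of $\Lambda$.** The function $(1+2s)/[(1-s)(1+s)^2]$ has logarithmic derivative

$$\frac1{1-s}-\frac{2s}{(1+s)(1+2s)}>0.$$

It increases from $1$ to $\sqrt5$ on $[0,\varphi]$, so (5) has a unique solution. Expanding at $s=0$ gives $1-\ell\sim s$ and $\Lambda\sim1/s$.

For $\ell>\varphi^3$, take $s$ from (5). For $\ell\le\varphi^3$, take $s=(1-\ell)/(1+\ell)\ge\varphi$. In both cases, substitution in (14) gives

$$E(s)+\frac{\beta^2}{\Lambda(\ell)}=\frac1{1+\ell}.\tag{15}$$

When $s<\varphi$, the left side strictly exceeds $(1-\beta)^2+\beta^2/\Lambda\ge1/(1+\Lambda)$. Thus $\Lambda(\ell)>\ell$ for $\ell>\varphi^3$.

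**Proof of (6).** The lower bound follows from Proposition 1. For the upper bound, fix $\lambda>\Lambda(\ell)$. By Lemma 1 and (15), some pair $(\lambda,\rho)$ with $\rho<1/(1+\ell)$ is certified for every degree.

Apply Proposition 2 with $n=\lceil\sqrt{h\log(\Delta+1)}\rceil$. Then $n/h\to0$ and $\log(\Delta+1)/n\to0$, so $h$ times the bound (12) tends to $\rho$. Since $hm(h+L)\to1/(1+\ell)$, the policy is eventually feasible. Now let $\lambda\downarrow\Lambda(\ell)$. ∎

On the priced star with the reference labeled first, this policy makes exactly $T$ requests, each for one candidate.

### D.3 A certificate at $\ell=1$

**Lemma 2.** *For $\Delta\ge85^2$ and $\lambda=\sqrt\Delta+85$, the pair $(\lambda,\frac12-\frac1{4\Delta})$ is certified for degree $\Delta$.*

*Proof.* Condition (a) holds with $\beta=1/2$. Put $\gamma=\lambda/\Delta\le1/2$ and $\psi(z)=\frac\lambda2\min(z,2/\Delta)$. Writing $w=\sum_kp_ku_k$, choose the probability vector $p$ to minimize

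$$\frac12\|b-w\|^2+\sum_k\int_0^{p_k}\psi(z)\,dz.$$

Let $\gamma_i=\psi(p_i)\le\gamma$ and $q_i=\langle u_i,b-w\rangle$. Write $\bar\gamma$ and $\bar q$ for their $p$-averages. First-order optimality gives $q_i\le\bar q+\gamma_i-\bar\gamma$.

For $z\ge0$ we have $z\min(z,2/\Delta)\ge2z/\Delta-1/\Delta^2$. Summing this over the at most $\Delta$ values $z=p_k$ gives $\bar\gamma\ge\gamma/2$.

Set $a_{ik}=1/2$ for $k\ne i$ and $a_{ii}=1/2+\gamma_i/p_i$, with $0/0=0$. Then $\sum_kp_ka_{ik}=1/2+\gamma_i\le1$. Since $\gamma_i\le\lambda p_i/2$, the second term of (11) is at most

$$\frac1{4\lambda}+\frac1\Delta+\frac{\gamma_i}2.$$

For the first term, use $\bar q/2+\|b-w\|^2/4=(1-\|w\|^2)/4$ and $|\bar q|\le2\|w\|$:

$$\begin{aligned}\Big\|\Big(\frac12-\gamma_i\Big)u_i+\frac{b-w}2\Big\|^2&\le\Big(\frac12-\gamma_i\Big)\Big(\frac12+\bar q-\bar\gamma\Big)+\frac{\|b-w\|^2}4\\&=\frac12-\frac{\bar\gamma+\gamma_i}2+\gamma_i\bar\gamma-\gamma_i\bar q-\frac{\|w\|^2}4\\&\le\frac12-\frac\gamma4-\frac{\gamma_i}2+5\gamma^2.\end{aligned}$$

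Because $\sqrt\Delta\le\lambda\le2\sqrt\Delta$, the two terms add to at most

$$\frac12+\frac1{4\lambda}-\frac\lambda{4\Delta}+\frac{21}\Delta\le\frac12-\frac{85}{4\Delta}+\frac{21}\Delta=\frac12-\frac1{4\Delta}.\qquad∎$$

For a fixed graph, apply Lemma 2 with $\max(\Delta,85^2)$ in place of $\Delta$, and Proposition 2 with $n=\lceil\sqrt h\rceil$. Since $hm(h+L)\to1/2$ at $\ell=1$, the policy is eventually feasible. This proves the last assertion of Theorem 3.

## E LIMITS OF PROXY SAMPLING

### E.1 An adaptive information bound

**Lemma 3.** *Fix $M\ge2$, $r\in[0,1)$, and $a,b\ge0$ with $0<a+b\le1$. Put*

$$V=a^2+b^2+2abr,\qquad C=\tfrac12(a+b)(1+r),$$

$$J=\max\big\{V,\ (M-1)r^2(ar+b)^2+(a+br)^2\big\}.$$

*Then $w_M^-(\ell)\ge M[(1+\ell)C^2-V]/J$.*

*Proof.* Under a base law $P_0$, let $B$ be a uniform sign and let $A_i=B\xi_i$. The $\xi_i$ are signs of mean $r$, independent of each other and of $B$. The reference score is $(1-B)/2$, and candidate $i$ has score $(1+A_i)/2$. Contrast $i$ is then the mean of $D_i=(A_i+B)/2$.

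Let $g_i=aA_i+bB$, so that $|g_i|\le1$. In $L^2(P_0)$ it has mean zero, squared norm $V$, and inner product $C$ with $D_i$. Let $g_{i,S}$ be its conditional expectation given the coordinates in $S$.

**Information per unit of work.** We claim that $\sum_i\|g_{i,S}\|^2\le Jc(S)$ for every $S$. If $S$ contains the reference, the sum is at most $MV\le Jc(S)$.

Otherwise let $k=|S|$ and $B_S=\mathbb E_0[B\mid A_S]$. If the current posterior mean of $B$ is $u$, then after observing one more candidate its square has conditional expectation

$$\frac12\Big[\frac{(u+r)^2}{1+ur}+\frac{(u-r)^2}{1-ur}\Big]=\frac{u^2+r^2-2u^2r^2}{1-u^2r^2}\le u^2+r^2.$$

By induction,

$$\|B_S\|^2\le kr^2.\tag{16}$$

For $i\notin S$ we have $g_{i,S}=(ar+b)B_S$. For $i\in S$ we have $g_{i,S}=aA_i+bB_S$ and $\langle A_i,B_S\rangle=r$. Thus

$$\sum_i\|g_{i,S}\|^2\le k\big[(M-k)r^2(ar+b)^2+a^2+2abr+kb^2r^2\big].$$

The bracket is nonincreasing in $k$ and is at most $J$ at $k=1$. This proves the claim.

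**The van Trees step** (Gill & Levit, 1995). Put $\varepsilon=h^{-1/4}$, with $h$ large enough that $M\varepsilon<1$. For $z\in[-\varepsilon,\varepsilon]^M$, let $P_z=(1+\sum_kz_kg_k)P_0$. Then $\partial\theta_i/\partial z_i=C$. Give the $z_k$ independent priors with density $\varepsilon^{-1}\cos^2(\pi z_k/(2\varepsilon))$. Each has Fisher information $\pi^2/\varepsilon^2$.

Observing $S$ adds $g_{i,S}/(1+\sum_kz_kg_{k,S})$ to the likelihood score for $z_i$. Given the past, this increment has mean zero and second moment at most $\|g_{i,S}\|^2/(1-M\varepsilon)$. The number of requests is bounded, so these martingale variances add. The joint score $\mathcal S_i$ of prior and transcript therefore satisfies

$$\mathbb E\mathcal S_i^2\le\frac{\pi^2}{\varepsilon^2}+\frac{hV+\mathbb E\sum_t\|g_{i,S_t}\|^2}{1-M\varepsilon}.$$

Clip the estimator to $[-1,1]$, which cannot increase its risk. Integration by parts in $z_i$ gives $\mathbb E[(\widehat\theta_i-\theta_i)\mathcal S_i]=C$. By Cauchy–Schwarz, every feasible policy has $\mathbb E\mathcal S_i^2\ge C^2/m(N)$.

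All these expectations use the same prior. Summing over $i$ and applying the claim, any feasible work cap $W$ satisfies

$$JW\ge M\Big[(1-M\varepsilon)\Big(\frac{C^2}{m(N)}-\pi^2\sqrt h\Big)-hV\Big].$$

Divide by $h$ and let $h\to\infty$. ∎

### E.2 Completion of Theorems 2 and 3

**The case $\ell<1$.** By (6), $\ell\le w_M^-\le w_M^+\le\Lambda(\ell)$. This settles $\ell\le\varphi^3$. For $\ell>\varphi^3$, take $s$ from (5), put $\beta=(1-s)/2$, and apply Lemma 3 with

$$r=\frac s{1-s^2}\in(0,1),\qquad a=\frac12,\qquad b=\frac12-\beta r.$$

Direct substitution and (15) give

$$V=E(s),\qquad r(ar+b)=\frac s{2(1-s^2)^2}=\frac\beta\Lambda,\qquad C=V+\beta r(ar+b)=\frac1{1+\ell}.$$

Consequently $(1+\ell)C^2-V=\beta^2/\Lambda$, while $J/M\to\beta^2/\Lambda^2$. Hence $\liminf_Mw_M^-\ge\Lambda(\ell)$.

**The case $\ell=1$.** Take $a=b=1/2$ and $r=M^{-1/2}$. Then $C=V=(1+r)/2$ and $J\le(1+r)^2/2$. Lemma 3 gives

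$$w_M^-\ge\frac{Mr}{1+r}\ge\sqrt M-1.$$

Appendix D.3 gives $w_M^+\le\sqrt M+170$.

**The case $\ell>1$.** Taking $a=b=1/2$ and $r=0$ gives $w_M^-\ge M(\ell-1)/2$. Requesting $L$ complete rows gives $w_M^+\le2M\ell$. This completes Theorem 3.

**Sharpness in Theorem 2.** A single edge attains the lower bound in (6), by (2). By (8) and a diagonal argument, priced stars with $M\to\infty$ sufficiently slowly attain the upper bound.

For $\ell\le\varphi^3$ the two bounds coincide, which gives (7). For $\ell>\varphi^3$ we have $\Lambda(\ell)>\ell$, so (8) shows that every sufficiently large fixed priced star violates (7). ∎

### E.3 Exponentially large libraries

On the priced star, for all $h,L,M$,

$$W_\infty\ge M4^{-h}\,[m(h)-m(h+L)].\tag{17}$$

With $M=5^h$ and $L=\lfloor h/5\rfloor$, the right side grows exponentially, while $L\nu_c=L$. The degree condition in Theorem 2 therefore cannot be dropped.

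To prove (17), it suffices to consider a feasible policy with cap $W<M$. Such a policy never requests the reference. When all coordinates are independent fair bits, some candidate $i$ is requested with probability at most $W/M$.

Now replace candidate $i$ and the reference by a complementary Bernoulli$(p)$ pair. The likelihood ratio of the cache is at most $4^h$, and all fresh observations before the first request of $i$ remain fair bits. Thus, for every $p$, candidate $i$ is requested with probability at most $4^hW/M$.

Simulate the policy from the cache using fair bits, and output zero if it requests $i$. This estimator of $2p-1$ uses only $h$ Bernoulli observations and has risk at most $m(h+L)+4^hW/M$. Its maximum risk is at least $m(h)$, which proves (17). ∎
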